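\documentclass[11pt]{amsart}
\usepackage{amsmath, amsthm, amssymb, hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lmm}[thm]{Lemma}

\newcommand{\bbx}{\mathbf{X}}
\newcommand{\bb}{{\boldsymbol\beta}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\mf}{\mathcal{F}}
\newcommand{\mg}{\mathcal{G}}
\newcommand{\mr}{\mathcal{R}}
\newcommand{\ve}{\varepsilon}
\newcommand{\kl}{\mathrm{KL}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\mspe}{\mathrm{MSPE}}

\begin{document}
\title{The exact worst-case prediction error of the Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chatterjee bounded the prediction error of the Lasso assuming nothing about the covariates except boundedness. This note replaces that bound by one that is asymptotically exact, leading constant included, at all noise levels, when the number of covariates grows faster than every power of the sample size. The formula has a phase transition. Above an explicit noise level the Lasso is asymptotically minimax. At a fraction $\rho<1$ of that level, its worst-case error is $(\rho+\rho^{-1})/2$ times the minimax error.
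\end{abstract}
\maketitle

\section{Introduction}
The Lasso of Tibshirani \cite{tibs} is least squares regression over an $\ell^1$ ball. Most of its theory needs conditions on the correlations between the covariates; see \cite{bg} for an account. For prediction, such conditions can be dropped. This was developed by Greenshtein and Ritov \cite{gr}, Bartlett, Mendelson and Neeman \cite{bmn} and others, and Chatterjee \cite{chat} gave a short explicit bound valid for all bounded covariates.

Once nothing is assumed about the correlations, the natural question is how large the error can really be. The aim of this note is to answer it up to a factor $1+o(1)$. There are two sources of error: the Lasso fits some of the noise, and it may be badly wrong on rare covariate values that the sample has missed. We find the exact size of each. We also find that the two do not add up, because they draw on a common budget of $\log(2p)$ units of relative entropy, where $p$ is the number of covariates.

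\section{The setup}\label{setup}
The assumptions are those of \cite{chat}. The vector $\bbx=(X_1,\ldots,X_p)$ has an arbitrary law $P$ on $[-M,M]^p$, and
\[
Y=\bb^*\cdot\bbx+\ve,\qquad \|\bb^*\|_1\le K,
\]
where $\ve\sim N(0,\sigma^2)$ is independent of $\bbx$, and $K,M,\sigma>0$. We observe $n$ independent copies $(Y_i,\bbx_i)$ of $(Y,\bbx)$. The Lasso estimator $\tilde\bb^K$ minimizes $\sum_i(Y_i-\bb\cdot\bbx_i)^2$ over $\|\bb\|_1\le K$. Ties are broken by a measurable rule, and all results, including the lower bounds, hold for every such rule.

We write
\[
L:=\log\frac{n}{\log(2p)}
\]
and assume throughout that $L\ge1$. The letter $C$ denotes universal constants, and $|\cdot|$ is the Euclidean norm.

\section{Prediction error}
The mean squared prediction error of an estimator $\tilde\bb$ is
\[
\mspe(\tilde\bb):=\ee\bigl((\tilde\bb-\bb^*)\cdot\bbx\bigr)^2,
\]
with $\bbx$ independent of the data. The worst-case error of the Lasso and the minimax error are
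\[
\mr:=\sup_{P,\bb^*}\mspe(\tilde\bb^K),\qquad
\mr^*:=\inf_{\tilde\bb}\sup_{P,\bb^*}\mspe(\tilde\bb).
\]
The estimators in the infimum may depend on $K$, $M$ and $\sigma$. Theorem 1 of \cite{chat} says that
\begin{equation}\label{old}
\mr\le 2KM\sigma\sqrt{\frac{2\log(2p)}{n}}+8K^2M^2\sqrt{\frac{2\log(2p^2)}{n}}.
\end{equation}

\section{Exact prediction error of the Lasso}
Define
\[
A:=KM\sigma\sqrt{\frac{2\log(2p)}{n}},\qquad B:=\frac{2K^2M^2L\log(2p)}{n},
\]
and
\[
\Phi:=\max_{0\le\theta\le1}\bigl(A\sqrt\theta+B(1-\theta)\bigr)=
\begin{cases}A&\text{if }A\ge2B,\\ B+A^2/(4B)&\text{if }A\le 2B.\end{cases}
\]
Note that $A/(2B)=\sigma/\sigma_c$, where
\[
\sigma_c:=2KML\sqrt{\frac{2\log(2p)}{n}}.
\]
The main result consists of the following two theorems.

\begin{thm}\label{upper}
In the setup of Section \ref{setup},
\[
\mspe(\tilde\bb^K)\le(1+CL^{-1/5})\,\Phi.
\]
\end{thm}

\begin{thm}\label{exact}
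Let $n,p,K,M,\sigma$ vary so that $\log n=o(\log p)$ and $\Phi=o(K^2M^2)$. Then $\mr/\Phi\to1$. If in addition $\sigma/\sigma_c\to\rho\in[0,\infty]$, then
\[
\frac{\mr}{\mr^*}\to
\begin{cases}1&\text{if }\rho\ge1,\\ (\rho+\rho^{-1})/2&\text{if }0<\rho<1,\\ \infty&\text{if }\rho=0.\end{cases}
\]
\end{thm}

The condition $\Phi=o(K^2M^2)$ asks only that $\Phi$ be small compared with the trivial bound $4K^2M^2$. It forces $L\to\infty$. Since $\Phi\le A+B$, Theorem \ref{upper} asymptotically halves the first term of \eqref{old} and nearly squares the rate in the second. Small noise is the same thing as a large radius. For fixed $M$ and $\sigma$, Theorem \ref{exact} says that the Lasso stops being asymptotically minimax at $K=\sigma(ML)^{-1}\sqrt{n/(8\log(2p))}$.

The closest earlier results concern orders of magnitude. Under various hypotheses, \cite{bmn, sst, fs} give bounds in which the second term of \eqref{old} is replaced by $K^2M^2(\log p)/n$ times further logarithms. In the related restricted isometry problem, Haviv and Regev \cite{hr} need two extra logarithms. Burstein, Iosevich and Krause \cite{bik} recently reduced this to one for flat orthogonal matrices, and one is necessary for Walsh matrices \cite{bllmr}. The order $A+B$ is therefore what that literature suggests. On the side of exact constants, the value $A$ corresponds to the minimax theorem of Donoho and Johnstone \cite{dj} for orthogonal designs. To my knowledge, the exact constant in $B$, the formula for $\Phi$ and the transition at $\sigma_c$ are new.

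The proof of Theorem \ref{upper} takes from \cite{bik} the idea of running the multiplicative updates of \cite{kw} through all scales with a single entropy potential. Three further steps make the bound exact. The updates are split into two types, of which only one matters to first order. The entropy left over is shown to be all that is available for fitting noise. Finally, large in-sample errors of the Lasso are shown to be essentially nonrandom.

\section{Estimated prediction error}
When $p$ is polynomial in $n$, the logarithm in $A$ can be reduced. This is seen through the estimated prediction error
\[
\widehat{\mspe}(\tilde\bb):=\frac1n\sum_{i=1}^n\bigl((\tilde\bb-\bb^*)\cdot\bbx_i\bigr)^2.
\]

\begin{thm}\label{poly}
Let $b:=\sqrt{2\log(2+p\sigma/(KM\sqrt n))}$. Then
\[
\ee\,\widehat{\mspe}(\tilde\bb^K)\le\frac{KM\sigma}{\sqrt n}\bigl(1+\sqrt{1+b}\bigr)^2.
\]
If $K,M,\sigma$ are fixed, $p/\sqrt n\to\infty$ and $\log p=o(n)$, then
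\[
\mr\sim\mr^*\sim KM\sigma\sqrt{\frac{2\log(p/\sqrt n)}{n}}.
\]
\end{thm}

Up to a constant factor, the first inequality is due to Bellec \cite{bellec}. For polynomial $p$ and $\sigma=O(\sigma_c)$, Theorem \ref{upper} still applies, but the exact constant is not determined here.

\section{Proof of Theorem \ref{upper}}
By rescaling, assume from now on that $K=M=1$. Put
\[
D:=\log(2p),\qquad N:=n/D=e^L,\qquad\Lambda:=N\Phi.
\]
Then $A=\sigma\sqrt{2/N}$ and $B=2L/N$. Since $\Phi\ge\max\{A,B\}$,
\begin{equation}\label{lam}
\Lambda\ge2L,\qquad\sigma^2\le\Lambda^2/N.
\end{equation}
The prediction error is at most $4$ and $\Phi\ge2e^{-L}$, so we may assume that $L$ exceeds a large universal constant. The standard inequalities used below are stated in Lemma \ref{facts} of the Appendix.

Append to each covariate vector its negative, so that it lies in $[-1,1]^{2p}$. The feasible predictors are then $f_w(x)=w\cdot x$, where $w$ is a probability vector of length $2p$. If $u$ is the uniform vector, the relative entropy satisfies $0\le\kl(w\|u)\le D$. Let $f^*$ be the true predictor and $f=f_{\tilde w}$ the Lasso predictor. Let $P_n$ be the empirical law of $\bbx_1,\ldots,\bbx_n$, and let $\ee^\mf$ be conditional expectation given these vectors. Write $\ve=(\ve_1,\ldots,\ve_n)$ and
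\[
R:=\ee P(f-f^*)^2,\qquad\hat R:=\ee P_n(f-f^*)^2.
\]

Let $a(w)\in\rr^n$ have coordinates $a_i(w)=(f_w-f^*)(\bbx_i)$. The vector $a(\tilde w)$ is the projection of $\ve$ onto a compact convex set containing $0$. So it does not depend on the tie-breaking rule, it is $1$-Lipschitz in $\ve$, and
\begin{equation}\label{basic}
n\hat R\le\ee(\ve\cdot a(\tilde w)).
\end{equation}
The part of the right side involving $f^*$ has mean zero. The rest is at most $\ee\max_j\sum_i\ve_iX_{i,j}\le\sigma\sqrt{2nD}$. Thus $\hat R\le A$.

The first lemma shows that the fitted values rarely stray far from a nonrandom function. It uses stability of a regularized estimator, in the spirit of \cite{be}, and separates the effects of noise and design as in \cite{kpr}. Its second assertion is a version of the known guarantees for entropy regularization \cite{kw, sst}.

\begin{lmm}\label{spike}
Let $f_0(x):=\ee(f(\bbx_1)\mid\bbx_1=x)$, chosen with $|f_0|\le1$. Let $h:=f-f_0$ and $\tau:=\Lambda^2/\sqrt N$. Then
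\[
\ee P_n\bigl(h^21_{\{|h|>\tau\}}\bigr)\le C\Phi L^{-1/3}.
\]
Moreover, $\mr^*\le A+C\Phi L^{-1/6}$.
\end{lmm}

\begin{proof}
Let $\kappa:=\Lambda^{2/3}$. By \eqref{lam}, each of $\kappa/N$, $\sigma^2/\kappa^2$ and $\Phi/\kappa$ is at most $\Phi L^{-1/3}$. For $\xi\in\rr^n$, let
\[
G_\xi(w):=\xi\cdot a(w)-\tfrac12|a(w)|^2-\kappa\,\kl(w\|u).
\]
Let $w_\xi$ be its unique maximizer and $V(\xi)$ its maximum, so that $\nabla V(\xi)=a(w_\xi)$. By Pinsker's inequality, $\kl(\cdot\|u)$ is $1$-strongly convex in the $\ell^1$ norm. Hence
\begin{equation}\label{conc}
G_\xi(w)\le V(\xi)-\tfrac12|a(w)-a(w_\xi)|^2-\tfrac\kappa2\|w-w_\xi\|_1^2.
\end{equation}
Since $G_\ve(\tilde w)\ge V(\ve)-\kappa D$, this gives
\begin{equation}\label{close}
|a(\tilde w)-a(w_\ve)|^2\le2\kappa D.
\end{equation}

Fix $i$. We remove the $i$th observation in two steps. First let $\xi$ be $\ve$ with its $i$th coordinate set to zero, and let $w':=w_\xi$. The function $a_i$ is $1$-Lipschitz in the $\ell^1$ norm. So \eqref{conc}, applied at $\xi$ and at $\ve$, gives $|a_i(w_\ve)-a_i(w')|\le|\ve_i|/\kappa$ and
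\[
0\le J:=V(\ve)-V(\xi)-\ve_ia_i(w')\le\ve_i^2/(2\kappa).
\]
In particular, by \eqref{close} and symmetry among the observations,
\begin{equation}\label{loo}
\bigl(\ee\, a_i(w')^2\bigr)^{1/2}\le\sqrt A+\sqrt{2\kappa/N}+\sigma/\kappa\le\sqrt A+C\sqrt\Phi\,L^{-1/6}.
\end{equation}
The vector $w'$ does not depend on $\ve_i$. For $k\ne i$, Gaussian integration by parts therefore gives $\ee^\mf(\ve_kJ)=\sigma^2\ee^\mf(a_k(w_\ve)-a_k(w'))$. By Bessel's inequality,
\begin{equation}\label{step1}
\sum_{k\ne i}\bigl(\ee^\mf(a_k(w_\ve)-a_k(w'))\bigr)^2\le\frac{\ee^\mf J^2}{\sigma^2}\le\frac{\sigma^2}{\kappa^2}.
\end{equation}

Next let $w''$ maximize $G:=G_\xi+a_i^2/2$, which does not involve the $i$th observation. By first order optimality, $w'$ maximizes the concave function $G-a_i(w')a_i$. Adding the analogues of \eqref{conc} for these two problems,
\[
\sum_{k\ne i}(a_k(w')-a_k(w''))^2+\kappa\|w'-w''\|_1^2\le|a_i(w')|\,\|w'-w''\|_1.
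\]
Consequently
\begin{equation}\label{step2}
\sum_{k\ne i}(a_k(w')-a_k(w''))^2\le\frac{a_i(w')^2}{4\kappa},
\end{equation}
and $|a_i(w'')|\le(1+1/\kappa)|a_i(w')|$. Now $w''$ is an estimator based on the other observations, since it minimizes $\frac12\sum_{k\ne i}(Y_k-f_w(\bbx_k))^2+\kappa\,\kl(w\|u)$. Its prediction error is $\ee\,a_i(w'')^2$. So \eqref{loo} proves the bound on $\mr^*$.

Apply the Efron--Stein inequality to $\ee^\mf a_k(w_\ve)$, conditionally on $\bbx_k$. For each $i\ne k$, use $\ee^\mf a_k(w'')$ as the variable that is free of $\bbx_i$. Summing over $k$ and using \eqref{loo}, \eqref{step1} and \eqref{step2},
\[
\frac1n\sum_k\ee\,\var\bigl(\ee^\mf a_k(w_\ve)\mid\bbx_k\bigr)\le C\Bigl(\frac{\sigma^2}{\kappa^2}+\frac\Phi\kappa\Bigr).
\]
Put $\mu_k:=\ee^\mf f(\bbx_k)-f_0(\bbx_k)$. By symmetry, $\ee\mu_k^2=\ee\,\var(\ee^\mf a_k(\tilde w)\mid\bbx_k)$. The last display and \eqref{close} thus give $n^{-1}\sum_k\ee\mu_k^2\le C\Phi L^{-1/3}$.

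Finally, put $\nu_k:=f(\bbx_k)-\ee^\mf f(\bbx_k)$. This is a centered $1$-Lipschitz function of $\ve$, so $\ee\nu_k^4\le16\sigma^4$. According to which of $|\mu_k|$ and $|\nu_k|$ is larger, we get
\[
h(\bbx_k)^21_{\{|h(\bbx_k)|>\tau\}}\le4\mu_k^2+16\nu_k^4/\tau^2.
\]
By \eqref{lam}, $\sigma^4/\tau^2\le1/N\le\Phi/L$, and the lemma follows.
\end{proof}

The second lemma is the heart of the proof. The point is that the same $\theta$ appears in both of its inequalities.

\begin{lmm}\label{descent}
Let $f_0$ be any nonrandom function with $|f_0|\le1$, and $h:=f-f_0$. Let $L^{-1/5}\le\eta\le1/10$ and $\tau\ge N^{-1/2}$. Then there is $\theta\in[0,1]$ such that
\begin{align}
\ee Ph^2&\le(1+C\eta)\bigl(\ee P_nh^2+(1-\theta)B\bigr)\label{d1}\\
&\qquad+C(\log L)\,\ee P_n\bigl(h^21_{\{|h|>\tau\}}\bigr)+\frac{C\log(L\tau^2N)}{\eta^3N},\nonumber\\
\hat R&\le A\sqrt\theta+C(\sigma/\tau)(B\hat R)^{1/2}.\label{d2}
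\end{align}
\end{lmm}

\begin{proof}
Let $m:=\lceil L\rceil$. Draw an $n\times m$ array of independent vectors with law $P$, called the pool, and obtain $\bbx_i$ by selecting a uniformly random entry of row $i$. We will measure information conditionally on the pool, as in \cite{sz}. Let $Q$ be the empirical law of the pool. The unselected entries are independent of the data, so
\begin{equation}\label{pool}
P_n\le mQ,\qquad\ee Qh^2\ge(1-1/m)\,\ee Ph^2.
\end{equation}
Put $\delta:=1/(NL^4)$ and $t_k:=2(1-\eta)^k$. Let $r\le CL/\eta$ be the first index with $t_r\le N^{-1/2}$.

\smallskip
\emph{Step 1: approximating $h$.} We update a probability vector $v$, initially $u$, through stages $k=1,\ldots,r$. In stage $k$ write $t=t_k$. For the current $v$, let $g:=f_v-f_0$, $U:=\{|g|>2\eta t\}$, and
\[
E_1:=U\cap\{|h-g|>\eta t\},\qquad E_2:=\{|h-g|>(1-2\eta)t\}.
\]
Repeatedly make the first of the following moves that applies.
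\begin{itemize}
\item Type 1: if $Q(E_1)>\delta/t^2$, draw $x\sim Q(\cdot\mid E_1)$ and set $|s|=\eta t$.
\item Type 2: if $Q(E_2)>\delta/t^2$, draw $x\sim Q(\cdot\mid E_2)$ and set $|s|=(1-2\eta)t$.
\item Stop: pass to the next stage, keeping $v$.
\end{itemize}
In a move of type 1 or 2, give $s$ the sign of $h(x)-g(x)$, multiply each $v_j$ by $e^{sx_j}$, and renormalize. By Hoeffding's lemma, $\kl(\tilde w\|v)$ decreases by
\[
s\,\tilde w\cdot x-\log\sum_jv_je^{sx_j}\ge s(h(x)-g(x))-s^2/2\ge s^2/2.
\]
So the procedure terminates. Call stage $k$ early if $t_k\ge\tau/\eta$, and late otherwise. Let $v^*$ be the value of $v$ after the early stages ($v^*=u$ if there are none), and define $\theta:=\ee\,\kl(\tilde w\|v^*)/D$. Then
\begin{equation}\label{budget}
\sum_{\text{all updates}}s^2\le2D,\qquad\ee\sum_{\text{early updates}}s^2\le2(1-\theta)D.
\end{equation}

At the end of stage $k$, let $S_k:=\{|g|>(1-\eta)t_k\}$. A point outside $E_1\cup E_2$ with $|h|>t_k$ lies in $U$, and hence in $S_k$. A point of $S_k\setminus E_1$ has $|h|>(1-2\eta)t_k$. Therefore
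\begin{equation}\label{sand}
\begin{split}
Q(|h|>t_k)&\le Q(S_k)+2\delta/t_k^2,\\
P_n(S_k)&\le P_n(|h|>(1-2\eta)t_k)+m\delta/t_k^2.
\end{split}
\end{equation}

\smallskip
\emph{Step 2: the information in the moves.} Record the type of each move and, for updates, the point $x$ and the sign of $s$. The records determine $v$, $U$ and the sets $S_k$. Consider a reference procedure that sees only the pool. At each move it chooses uniformly among five options: stop, or one of two types with one of two signs. For type 1 it draws $x$ from $Q(\cdot\mid U)$, or from $Q$ if $Q(U)=0$. For type 2 it draws $x$ from $Q$.

Define the cost of an actual move as its log likelihood ratio against the reference procedure. For a stop, a type 1 move and a type 2 move, the costs are
\[
\log5,\qquad\log\frac{5Q(U)}{Q(E_1)},\qquad\log\frac5{Q(E_2)}.
\]
Each is at most $\log(5t^2/\delta)\le L+C\log L$. Type 1 moves are much cheaper than this. Indeed, $U\setminus E_1\subseteq\{|h|>\eta t\}$, so by Markov's inequality their cost is at most
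\begin{equation}\label{cheap}
\log\Bigl(5+\frac{5\,Qh^2}{\eta^2\delta}\Bigr)\le\log\Bigl(5L^6\Bigl(1+\frac{N\,Qh^2}{L}\Bigr)\Bigr)\le C\log L+\frac{N\,Qh^2}{L}.
\end{equation}

Let $I_k$ be the expected total cost of stages $1,\ldots,k$. Consider the joint law of the pool, the selections, the noise and the records of these stages. Then $I_k$ is its relative entropy with respect to the corresponding reference law. Under the reference law, the selections and the noise are independent of the pool and the records. Under that law, for any $\lambda>0$, the variable
\[
\exp\bigl(n(1-e^{-\lambda})Q(S_k)-n\lambda P_n(S_k)\bigr)
\]
has mean at most $1$, as one sees by using $1-z\le e^{-z}$ in each row. By Lemma \ref{facts}(i), under the actual law,
\begin{equation}\label{chern}
\ee Q(S_k)\le\frac{\lambda\,\ee P_n(S_k)+I_k/n}{1-e^{-\lambda}}.
\end{equation}

\smallskip
\emph{Step 3: proof of \eqref{d1}.} Use \eqref{chern} with $\lambda_k:=\log L$ if $t_k>2\tau$, and $\lambda_k:=\eta$ otherwise. Let $d_k:=t_{k-1}^2-t_k^2\le C\eta t_k^2$. Since $|h|\le t_0$, telescoping gives
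\[
h^2\le\frac1N+\sum_{k=1}^rd_k1_{\{|h|>t_k\}},\qquad\sum_{k=1}^rd_k1_{\{|h|>(1-2\eta)t_k\}}\le(1+C\eta)h^2.
\]
Combine these with \eqref{sand} and \eqref{chern}. The terms containing $\delta$ total at most $C\eta rm\delta\log L\le C/N$. Also $(1-2\eta)t_k>\tau$ when $t_k>2\tau$. Hence
\begin{equation}\label{layer}
\ee Qh^2\le(1+C\eta)\ee P_nh^2+C(\log L)\ee P_n\bigl(h^21_{\{|h|>\tau\}}\bigr)+\frac CN+T,
\end{equation}
where $T:=n^{-1}\sum_kd_kI_k/(1-e^{-\lambda_k})$.

In $nT$, the cost of a move in stage $k$ is counted with weight
\[
W_k:=\sum_{l=k}^r\frac{d_l}{1-e^{-\lambda_l}}.
\]
Always $W_k\le Ct_k^2/\eta$. In an early stage,
\[
W_k\le\frac{t_{k-1}^2}{1-1/L}+\frac{C\tau^2}\eta\le(1+C\eta)t_k^2.
\]
We now bound the contributions to $T$, using \eqref{budget}.
\begin{itemize}
\item Early moves of type 2 have weight at most $(1+C\eta)s^2$. They contribute at most
\[
(1+C\eta)(L+C\log L)\frac{2(1-\theta)D}{n}\le(1+C\eta)(1-\theta)B.
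\]
\item Late moves of type 2 have weight at most $Cs^2/\eta$ and cost at most $\log(5\tau^2/(\eta^2\delta))$. They contribute at most $C\log(L\tau^2N)/(\eta N)$.
\item Moves of type 1 have weight at most $Cs^2/\eta^3$. By \eqref{cheap}, they contribute at most
\[
\frac{C\log L}{\eta^3N}+\frac{C\,\ee Qh^2}{\eta^3L}\le\frac{C\log L}{\eta^3N}+\eta\,\ee Qh^2.
\]
\item Stops contribute at most $Cn^{-1}\sum_kt_k^2/\eta\le C/(\eta^2N)$.
\end{itemize}
Insert these bounds in \eqref{layer}, move $\eta\,\ee Qh^2$ to the left, and use \eqref{pool}. This proves \eqref{d1}.

\smallskip
\emph{Step 4: proof of \eqref{d2}.} Early updates have $|s|\ge\tau$, so there are at most $2D/\tau^2$ of them. There are at most $\sum_k\eta^2t_k^2/\tau^2\le C/\tau^2$ early stages. The expected cost $I$ of all early moves therefore satisfies $I/n\le CB/\tau^2$.

Let $\mg$ be the sigma algebra generated by the pool, the selections and the early records. By the chain rule, the conditional law of $\ve$ given $\mg$ has expected relative entropy at most $I$ from its unconditional law. By Lemma \ref{facts}(ii), there is a vector $\ve'$ with the law of $\ve$, independent of $\mg$, such that $\ee|\ve-\ve'|^2\le2\sigma^2I$. For any $c>0$, Lemma \ref{facts}(i) gives
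\[
c\sum_i\ve_i'f(\bbx_i)\le\kl(\tilde w\|v^*)+\log\sum_jv_j^*\exp\Bigl(c\sum_i\ve_i'X_{i,j}\Bigr).
\]
Both $v^*$ and the covariates are $\mg$-measurable. By Jensen's inequality, the right side has mean at most $\theta D+c^2\sigma^2n/2$. Also $\ee\sum_i\ve_i'f^*(\bbx_i)=0$. Optimizing over $c$, we get $\ee(\ve'\cdot a(\tilde w))\le nA\sqrt\theta$. By the Cauchy--Schwarz inequality,
\[
\ee((\ve-\ve')\cdot a(\tilde w))\le(2\sigma^2In\hat R)^{1/2}.
\]
Now \eqref{d2} follows from \eqref{basic}.
\end{proof}

To prove Theorem \ref{upper}, take $f_0$ and $\tau$ from Lemma \ref{spike}, and $\eta:=L^{-1/5}$. By \eqref{lam}, $\sigma/\tau\le1/L$ and
\[
\frac{\log(L\tau^2N)}{N}\le\frac{5\Phi\log\Lambda}{\Lambda}\le\frac{5\Phi\log L}{L}.
\]
The two lemmas therefore give
\begin{equation}\label{two}
\ee Ph^2\le(1+C\eta)\ee P_nh^2+(1-\theta)B+C\eta\Phi,\qquad\hat R\le A\sqrt\theta+C\eta\Phi.
\end{equation}
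Let $g_0:=f_0-f^*$. By the definition of $f_0$, $\ee P_n(hg_0)=0$. Since $f_0$ and $g_0$ are nonrandom, it follows that
\[
\hat R=\ee P_nh^2+Pg_0^2,\qquad R=\ee Ph^2+Pg_0^2+2\,\ee(P-P_n)(fg_0).
\]
In particular $Pg_0^2\le\Phi$. By Lemma \ref{facts}(v),
\[
\ee(P-P_n)(fg_0)\le\ee\max_{j\le2p}(P-P_n)(x_jg_0)\le C\Bigl(\sqrt{\frac\Phi N}+\frac1N\Bigr)\le\frac{C\Phi}{\sqrt L}.
\]
Together with \eqref{two}, this yields
\[
R\le A\sqrt\theta+(1-\theta)B+C\eta\Phi\le(1+C\eta)\Phi,
\]
which is Theorem \ref{upper}.

\section{Proofs of Theorems \ref{exact} and \ref{poly}}
We keep $K=M=1$, and construct one design for each source of error. The first lemma is the classical sparse prior argument of \cite{dj}, adapted to a random design.

\begin{lmm}\label{bayes}
Suppose that $p\sigma/\sqrt n\to\infty$ and $\psi:=\sigma\sqrt{2\log(p\sigma/\sqrt n)/n}\to0$. Let $P$ be uniform on $\{-1,1\}^p$. Then every estimator, even a randomized one, has prediction error at least $(1-o(1))\psi$ for some $\bb^*$ with $\|\bb^*\|_1\le1$.
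\end{lmm}

\begin{proof}
Fix $\gamma>0$. Let $s:=\lceil(1+\gamma)/\psi\rceil$ and $q:=\lfloor p/s\rfloor$, so that eventually $q\ge p\sigma/\sqrt n$. Take $s$ disjoint blocks of $q$ coordinates. Let $\bb^*$ equal $1/s$ at one independent uniform position in each block, and $0$ elsewhere. The loss is $|\tilde\bb-\bb^*|^2$.

Consider one block, with position $J$, and reveal the other blocks. Let $\ell_j$ be the likelihood ratio of $J=j$ against the absence of signal in this block. Then $\log\ell_J\sim N(\mu^2/2,\mu^2)$, where
\[
\mu^2=n/(s\sigma)^2\le2(1+\gamma)^{-2}\log q.
\]
So $\ell_J\le q^{1/(1+\gamma)}$ with probability tending to $1$. The average $\bar\ell$ of the $\ell_j$ is the likelihood ratio of the actual law of the data, so $\bar\ell\le1/\log q$ has probability at most $1/\log q$. Hence the posterior $\pi_j=\ell_j/(q\bar\ell)$ satisfies $\ee\sum_j\pi_j^2=\ee\pi_J\to0$. The Bayes risk in this block is $s^{-2}(1-\ee\sum_j\pi_j^2)$. Sum over the blocks and let $\gamma\to0$.
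\end{proof}

\begin{lmm}\label{rare}
Suppose that $N\to\infty$, $\log n=o(D)$ and $\sigma\le\sigma_c$. Fix $\alpha\in(0,1]$ and $\gamma\in(0,1/10)$. Eventually there is a design with at most $p^\alpha/2$ covariates, bounded by $1$, with the following properties. The covariate vector is zero outside an event of probability $o(1)$. When $\bb^*=0$, the smallest value of $P(\bb\cdot x)^2$ among all Lasso solutions $\bb$ has expectation at least $(1-C\gamma)\alpha B$.
\end{lmm}

\begin{proof}
Let
\[
d:=\frac{\alpha D}{1+3\gamma},\qquad q:=\lceil DN^{1-\gamma}\rceil,\qquad\pi:=\frac{(1-2\gamma)L}{n}.
\]
Take the vectors in $\{-1,1\}^q$ given by Lemma \ref{polytope} of the Appendix. Add all sign vectors within Hamming distance $D/L^2$ of one of them. This multiplies their number by at most $(eqL^2/D)^{D/L^2}=e^{O(D/L)}$, so the resulting list $\zeta_1,\zeta_2,\ldots$ has at most $p^\alpha/2$ members. Let $H$ be the convex hull of the vectors $\pm\zeta_j$. Then $H$ contains every point of $[-1,1]^q$ that differs in at most $D/L^2$ coordinates from a point of $(1-2\gamma)\Gamma$, where $\Gamma$ is the set in Lemma \ref{polytope}.

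The design has atoms $0,1,\ldots,q$, each of probability $\pi$. With the remaining probability, which tends to $1$, all covariates vanish. The $j$th covariate equals $\zeta_{j,l}$ at atom $l\ge1$, and $\delta\sum_l\zeta_{j,l}$ at atom $0$, where $\delta\in(0,1/q]$ will be chosen last. Let $n_l$ be the number of observations at atom $l$, and $y_l$ their mean response, with $y_l:=0$ if $n_l=0$. These variables do not depend on $\delta$. The vector $z$ of Lasso predictions at atoms $1,\ldots,q$ minimizes
\[
\sum_{l=1}^qn_l(y_l-z_l)^2+n_0\Bigl(y_0-\delta\sum_{l=1}^qz_l\Bigr)^2\quad\text{over }z\in H.
\]

Let $k$ be the number of unseen atoms among $1,\ldots,q$. Then $\ee k=q(1-\pi)^n\sim DN^\gamma$, and $\var(k)\le\ee k$ by negative correlation. Also $\ee\sum_{l\ge1}y_l^2\le q\sigma_c^2=o(D/L^3)$. So with probability tending to $1$,
\[
k\ge DN^\gamma/2,\qquad\sum_{l\ge1}y_l^2\le D/L^3,\qquad n_0\ge1,\qquad y_0\ne0.
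\]
Work on this event. Define $t>0$ by $kt^2=2d(1-3\gamma)^2$, so that $t=o(1)$. Let $z_l^\circ$ be $t\,\mathrm{sign}(y_0)$ at unseen atoms, and the point of $[-1,1]$ nearest to $y_l$ at seen atoms. At most $D/L^2$ coordinates of $z^\circ$ exceed $\gamma/2$ in absolute value, and setting them to zero gives a point of $(1-2\gamma)\Gamma$. Hence $z^\circ\in H$.

The vector $z^\circ$ minimizes the first sum in the objective over the whole cube. Comparing any Lasso solution $z$ with $z^\circ$ therefore gives
\[
\sum_{l=1}^qn_l(z_l-z_l^\circ)^2\le2n_0\delta y_0\sum_{l=1}^q(z_l-z_l^\circ)+n_0\delta^2q^2.
\]
Let $\delta\to0$ with everything else fixed. Uniformly over solutions, $z_l\to z_l^\circ$ at seen atoms, and $\liminf y_0\sum_l(z_l-z_l^\circ)\ge0$. So the sum of $z_l$ over the unseen atoms has absolute value at least $kt$ in the limit, whence $\liminf|z|^2\ge kt^2$. The prediction loss is at least $\pi|z|^2$, and $\pi kt^2\ge(1-C\gamma)\alpha B$. By Fatou's lemma, any sufficiently small $\delta$ has the required property.
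\end{proof}

\begin{proof}[Proof of Theorem \ref{exact}]
Theorem \ref{upper} gives $\mr\le(1+o(1))\Phi$. By passing to subsequences, we may assume that $\sigma/\sigma_c\to\rho$. If $\rho>0$, then $|\log\sigma|=O(\log n)=o(D)$ and $\Phi=O(A)$. Lemmas \ref{spike} and \ref{bayes} then give $\mr^*\sim A$. If $\rho\ge1$, then $\Phi\sim A$ and we are done. If $\rho=0$, then $\Phi\sim B$. Lemma \ref{rare} with $\alpha=1$, padded with zero covariates, gives $\mr\sim\Phi$, while Lemma \ref{spike} gives $\mr^*=o(\Phi)$.

Now let $0<\rho<1$ and $\theta:=\rho^2$. Let $\bbx''$ follow the design of Lemma \ref{rare} with $\alpha=1-\theta$. Let $\bbx'$ be zero when one of the atoms $0,\ldots,q$ is drawn, and otherwise a vector of $\lfloor p^\theta\rfloor$ independent uniform signs. As covariates take all the variables $X_j'+X_l''$ and $X_j'-X_l''$. They are bounded by $1$, and there are at most $p$ of them. The feasible predictors are exactly
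\[
\bb'\cdot\bbx'+\bb''\cdot\bbx'',\qquad\|\bb'\|_1\le1,\quad\|\bb''\|_1\le1.
\]
Since $\bbx'$ and $\bbx''$ are never both nonzero, the least squares problem and the prediction loss both split into two parts.

Let the true value of $\bb''$ be $0$. By Lemma \ref{rare}, the second part of the error is at least $(1-C\gamma)(1-\theta)B$, whatever the true $\bb'$ may be. The data can be simulated from $n$ observations of the model in Lemma \ref{bayes}, with $\lfloor p^\theta\rfloor$ covariates, and independent randomness. So for some true $\bb'$, the first part is at least $(1-o(1))A\sqrt\theta$. Letting $\gamma\to0$,
\[
\mr\ge(1-o(1))\bigl(A\sqrt\theta+B(1-\theta)\bigr)\sim\Phi.
\]
Finally, $\Phi/A=B/A+A/(4B)\to(\rho^{-1}+\rho)/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{poly}]
Condition on the covariates. Since $e^{-b^2/2}\le1/2$, Lemma \ref{facts}(vi) shows that the event $\max_j|\sum_i\ve_iX_{i,j}|\le\sigma b\sqrt n$ has probability at least
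\[
(1-e^{-b^2/2})^p\ge\exp(-2pe^{-b^2/2})\ge\exp(-2\sqrt n/\sigma).
\]
Let $\ve'$ have the law of $\ve$ conditioned on this symmetric event. It has mean zero, and by Lemma \ref{facts}(ii) it can be coupled with $\ve$ so that $\ee|\ve-\ve'|^2\le4\sigma\sqrt n$. By \eqref{basic},
\[
n\hat R\le\sigma b\sqrt n+\bigl(4\sigma\sqrt n\cdot n\hat R\bigr)^{1/2}.
\]
Solving this quadratic inequality proves the first assertion.

For the second, apply \eqref{d1} with $f_0=f^*$, $\tau=2$ and fixed $\eta$. This gives $R\le(1+C\eta)\hat R+CB/\eta^3$. We have $b\to\infty$ and $B=o(b/\sqrt n)$. Indeed, $B\le C(\log n)^2/n$ when $p\le n$, and $b^2$ is of order $D$ when $p>n$. Letting $\eta\to0$ gives $\mr\le(1+o(1))\sigma b/\sqrt n$. Lemma \ref{bayes} gives the matching lower bound on $\mr^*$.
\end{proof}

\section*{Appendix}
The following facts are standard. Part (ii) is Talagrand's inequality \cite{tal}, part (vi) is \v{S}id\'ak's inequality \cite{sidak}, and the others can be found in \cite{blm}.

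\begin{lmm}\label{facts}
Let $\nu_\sigma$ be the law of $n$ independent $N(0,\sigma^2)$ variables.
\begin{enumerate}
\item[(i)] For probability measures $\mu,\nu$ and bounded $F$, $\int F\,d\mu\le\kl(\mu\|\nu)+\log\int e^F\,d\nu$.
\item[(ii)] Any law $\mu$ on $\rr^n$ can be coupled with $\nu_\sigma$ so that the mean squared distance is at most $2\sigma^2\kl(\mu\|\nu_\sigma)$. The coupling can be chosen measurably in $\mu$ \cite[Corollary 5.22]{vil}.
\item[(iii)] Under $\nu_\sigma$, a $1$-Lipschitz function has fourth central moment at most $16\sigma^4$.
\item[(iv)] (Efron--Stein.) If $Z$ and $Z_i$ are square integrable functions of independent variables, and $Z_i$ does not depend on the $i$th variable, then $\var(Z)\le\sum_i\ee(Z-Z_i)^2$.
\item[(v)] If $g_1,\ldots,g_{2p}$ are nonrandom functions with $|g_j|\le2$ and $Pg_j^2\le v$, then $\ee\max_j(P-P_n)g_j\le C(\sqrt{vD/n}+D/n)$.
\item[(vi)] For a centered Gaussian vector $(Z_j)$ and $t>0$, $\mathbb{P}(\max_j|Z_j|\le t)\ge\prod_j\mathbb{P}(|Z_j|\le t)$.
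\end{enumerate}
\end{lmm}

Inclusions of the next kind are known for random sign polytopes \cite{gh, lprt}, and the method goes back to \cite{dfm}. Since we need the sharp constant, a proof is included.

\begin{lmm}\label{polytope}
Fix $\gamma\in(0,1/10)$, and let $d\to\infty$ with $\log q=o(d)$. Put
\[
\Gamma:=\{z\in\rr^q:|z|^2\le2d,\ \|z\|_\infty\le\gamma\}.
\]
Eventually there is a set of at most $e^{(1+2\gamma)d}$ vectors in $\{-1,1\}^q$ whose convex hull contains $(1-2\gamma)\Gamma$.
\end{lmm}

\begin{proof}
Fix a unit vector $y$, and let $z\in\Gamma$ maximize $y\cdot z$. Since $\gamma y\in\Gamma$, we have $y\cdot z\ge\gamma$. Let $\mu$ be the law of a vector $\zeta$ of independent signs with mean $z$. Its density with respect to the uniform law is $\prod_l(1+z_l\zeta_l)$. Under $\mu$, the logarithm of this density has mean
\[
\sum_l\sum_{k\ge1}\frac{z_l^{2k}}{2k(2k-1)}\le(1+\gamma^2)d
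\]
and variance at most $Cd$. So it is at most $(1+\gamma)d$ with probability $1-o(1)$. The variance of $y\cdot\zeta$ under $\mu$ is at most $1$, so Cantelli's inequality gives
\[
\mu(y\cdot\zeta\ge y\cdot z-\gamma^2)\ge\gamma^4/(1+\gamma^4).
\]
Hence the same event has uniform probability at least $\frac12\gamma^4e^{-(1+\gamma)d}$.

Draw $\lfloor e^{(1+2\gamma)d}\rfloor$ independent uniform sign vectors. The chance that all of them miss this event is at most $\exp(-\gamma^4e^{\gamma d}/4)$. The unit sphere has a net of mesh $\gamma^2/(2\sqrt q)$ and size at most $(C\sqrt q/\gamma^2)^q=\exp(e^{o(d)})$. So some choice of the vectors works for every $y$ in the net. The support functions of their hull and of $\Gamma$ are $\sqrt q$-Lipschitz. Thus for every unit vector $y$, the support function of the hull is at least $y\cdot z-2\gamma^2\ge(1-2\gamma)\,y\cdot z$, which proves the inclusion.
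\end{proof}

\end{document}
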